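# A Short Proof of the Mixing Bounds for the Alternating Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating Gibbs sampler redraws the two layers of a bipartite Markov Random Field in turn. Tosh (2016) bounded its mixing rate on general state spaces by interleaving two couplings at random times. We derive his theorem from a single scalar recursion, with no coupled process and no stopping times. The threshold printed in his theorem needs rounding and one more step per round, and we show that the corrected threshold cannot be lowered by even one step.

## 1. Introduction

A Markov Random Field attaches a random variable to each node of a graph, so that each variable depends on the rest only through its neighbors. The joint distribution is often hard to sample even when the conditional distributions are easy. Gibbs sampling exploits this by repeatedly redrawing variables from their conditionals.

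When the graph is bipartite, the variables on one side are independent given the other side, so a whole side can be redrawn at once. Call the sides *visible* and *hidden*, and write $P^{(v)}$ and $P^{(h)}$ for their conditional distributions. Step $t$ of the *alternating Gibbs sampler* draws

$$X_t(h)\sim P^{(h)}(\cdot\mid X_{t-1}(v))\qquad\text{and then}\qquad X_t(v)\sim P^{(v)}(\cdot\mid X_t(h)).$$

Tosh (2016, Theorem 11) showed that this chain converges quickly under two hypotheses. The first is that a full step contracts distances on average. The second is that, from nearby hidden states, there is a *gamble*: a coupling that has a good chance of making the visible states equal, and does bounded damage when it fails. On finite spaces the first hypothesis suffices (his Theorem 3).

His proof of the general theorem runs two copies of the chain and switches between the two couplings according to their distance. It then controls the sequence of stopping times at which gambles occur. In this paper we follow a single function instead, namely the probability of landing in a fixed set, viewed as a function of the starting state.

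### 1.1. Restricted Boltzmann Machines

The standard example is the Restricted Boltzmann Machine (RBM). It has a weight matrix $W\in\mathbb R^{n\times m}$ and bias vectors $a,b$, and gives $(v,h)\in\{0,1\}^n\times\{0,1\}^m$ probability proportional to $\exp(a^Tv+b^Th+v^TWh)$. With $\sigma(z)=1/(1+e^{-z})$, its conditionals are product distributions satisfying

$$\Pr(v_i=1\mid h)=\sigma\big(a_i+(Wh)_i\big),\qquad \Pr(h_j=1\mid v)=\sigma\big(b_j+(W^Tv)_j\big).$$

Variants with Gaussian or rectified linear units have continuous state spaces, and they motivate the general theorem.

### 1.2. High-level Overview

In Section 2 we record how a contractive update acts on functions that are Lipschitz up to an additive constant.

In Section 3 we deduce the discrete theorem. Its original proof was already short, and we include it so that one method covers both cases.

In Section 4 we prove the general theorem, which is where the simplification lies. The complete proof consists of Lemma 1, Lemma 5 and the few lines under Theorem 6, and it invokes no outside result. Changing one case of the argument improves the dependence on the accuracy $\delta$ from $\log^2(1/\delta)$ to $\log(1/\delta)$.

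In Section 5 we explain the one difference between our statement and the printed one. The printed threshold is false for some parameter values, and our corrected threshold is attained exactly. For each fixed choice of the other parameters, we also recover the printed threshold verbatim once $\delta$ is small enough (Corollary 8).

### 1.3. Related Work

The hypotheses, and the plan of contracting, gambling and repeating, are due to Tosh (2016). We know of no other proof of his general theorem. Later work on the sampler compares it with random updates (Guo et al., 2018), exhibits a phase transition (Kwon et al., 2024), and treats positive weights (Feng et al., 2026).

Contracting and then making one attempt to coalesce is the one-shot coupling of Roberts and Rosenthal (2002); see also Madras and Sezer (2010). One attempt is not enough here, because the hypotheses bound its failure probability only by a constant. Closest to our recursion, Bou-Rabee and Oberdörster (2023) repeat one-shot coupling over epochs of fixed length. They run a coupled pair of chains in a bounded domain and control its exit time.

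Reading contraction as the decay of a Lipschitz constant is classical (Dobrushin, 1970; Ollivier, 2009). Hairer and Mattingly (2011) use test functions in their short proof of Harris' theorem, and Lemma 5 resembles their asymptotic strong Feller estimates (Hairer & Mattingly, 2006). General drift arguments (Rosenthal, 1995; Hairer & Mattingly, 2011; Qin & Hobert, 2019) give geometric convergence under related hypotheses, using a Lyapunov function and a tuned weight or exponent.

Our contribution is the observation that Tosh's hypotheses give a closed recursion for one quantity, the *spread* defined in Section 4. This requires no localization and no auxiliary distance, and it produces his constants directly.

## 2. Preliminaries and Notation

The layers take values in measurable spaces $\Omega_v$ and $\Omega_h$, and $\Omega=\Omega_v\times\Omega_h$. The conditionals $P^{(h)}$ and $P^{(v)}$ may be any Markov kernels between the layers, and $\pi$ denotes a stationary distribution of the sampler. The total variation distance at time $t$ is

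$$\|X_t-\pi\|_{TV}=\sup_{A\subseteq\Omega}\big(\Pr(X_t\in A)-\pi(A)\big).$$

All sets and functions are taken to be measurable.

For bounded functions $f$ on $\Omega_v$ and $g$ on $\Omega_h$, put

$$Vf(x)=\int f\,dP^{(v)}(\cdot\mid x)\quad(x\in\Omega_h),\qquad Hg(x)=\int g\,dP^{(h)}(\cdot\mid x)\quad(x\in\Omega_v).$$

Fix a set $A\subseteq\Omega$. None of our bounds will depend on it. For $t\ge1$ define $f_t:\Omega_v\to[0,1]$ by

$$f_t(x)=\Pr(X_t\in A\mid X_0(v)=x).$$

Conditioning on the first step gives $f_{t+1}=HVf_t$. If $Y\sim\pi$, then stationarity gives

$$\Pr(X_t\in A)-\pi(A)=\mathbb E\big[f_t(X_0(v))-f_t(Y(v))\big].\tag{1}$$

### 2.1. Couplings and Semimetrics

A *coupling* of two distributions is a random pair having them as marginals. Each layer carries a *semimetric*, written $d_v$ or $d_h$. This is a symmetric nonnegative function that vanishes exactly on the diagonal. The triangle inequality is not assumed.

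Following Tosh, call $P^{(v)}$ *$c_v$-contractive* if, for all $x,y\in\Omega_h$, some coupling $(X,Y)$ of $P^{(v)}(\cdot\mid x)$ and $P^{(v)}(\cdot\mid y)$ has

$$\mathbb E[d_v(X,Y)]\le c_v\,d_h(x,y).$$

Exchanging the layers defines $c_h$-contractivity of $P^{(h)}$. We assume both properties throughout and write $\rho=c_hc_v$.

### 2.2. Almost Lipschitz Functions

For $\alpha,\beta\ge0$, call a bounded function $f$ on either layer *$(\alpha,\beta)$-Lipschitz* if

$$f(x)-f(y)\le\alpha+\beta\,d(x,y)\quad\text{for all }x,y,$$

where $d$ is the semimetric of that layer.

**Lemma 1.** *If $f$ is $(\alpha,\beta)$-Lipschitz on $\Omega_v$, then $Vf$ is $(\alpha,c_v\beta)$-Lipschitz. If $g$ is $(\alpha,\beta)$-Lipschitz on $\Omega_h$, then $Hg$ is $(\alpha,c_h\beta)$-Lipschitz.*

*Proof.* Given $x,y\in\Omega_h$, take their contractive coupling $(X,Y)$. Then

$$Vf(x)-Vf(y)=\mathbb E[f(X)-f(Y)]\le\alpha+\beta c_v\,d_h(x,y).$$

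The second claim is symmetric. □

## 3. The Discrete Case

Suppose that $\Omega_v$ and $\Omega_h$ are finite. Let $\gamma_v^{(\min)}$ and $\gamma_v^{(\max)}$ be the least and greatest distances between distinct points of $\Omega_v$, and define $\gamma_h^{(\min)}$ and $\gamma_h^{(\max)}$ likewise.

**Theorem 2** (Tosh, 2016, Theorem 3)**.** *For every initial state and every $t\ge1$,*

$$\|X_t-\pi\|_{TV}\le C\rho^{t-1},\qquad\text{where}\quad C=\min\left(\frac{\gamma_v^{(\max)}}{\gamma_v^{(\min)}},\ \frac{\gamma_h^{(\max)}}{\gamma_h^{(\min)}},\ \frac{c_h\gamma_v^{(\max)}}{\gamma_h^{(\min)}}\right).$$

*So if $\rho<1$, the distance is at most $\epsilon$ once $t\ge1+\log(C/\epsilon)/\log(1/\rho)$. When $\rho=0$, read this condition as $t\ge2$.*

*Proof.* Let $g(x)=\Pr(X_1\in A\mid X_1(h)=x)$, so that $f_1=Hg$. Any $[0,1]$-valued function on a layer is $(0,1/\gamma^{(\min)})$-Lipschitz. By Lemma 1,

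- $f_t=(HV)^{t-1}f_1$ is $(0,\rho^{t-1}/\gamma_v^{(\min)})$-Lipschitz,
- $g_t=(VH)^{t-1}g$ is $(0,\rho^{t-1}/\gamma_h^{(\min)})$-Lipschitz, and
- $f_t=Hg_t$ is $(0,c_h\rho^{t-1}/\gamma_h^{(\min)})$-Lipschitz.

Multiply each slope by the diameter of its layer, and note that the values of $f_t$ are averages of values of $g_t$. This gives $\max f_t-\min f_t\le C\rho^{t-1}$, and (1) finishes the proof. □

### 3.1. Restricted Boltzmann Machines

Write $\|W\|_1=\max_j\sum_i|W_{ij}|$. The usual Dobrushin-type estimate gives rapid mixing when $\|W\|_1\|W^T\|_1<16$. This includes the range $\|W\|_1\|W^T\|_1<4$ treated by Tosh.

**Corollary 3.** *For an RBM and $t\ge1$,*

$$\|X_t-\pi\|_{TV}\le\min(n,m)\left(\frac{\|W\|_1\|W^T\|_1}{16}\right)^{t-1}.$$

*Proof.* Use Hamming distance on both layers, so that $C\le\min(n,m)$. Given hidden states $x,y$, generate both copies of each visible bit by thresholding one shared uniform variable. Since $0<\sigma'\le1/4$,

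$$\mathbb E[d_v(X,Y)]\le\frac14\sum_{i,j}|W_{ij}|\,|x_j-y_j|\le\frac{\|W\|_1}{4}\,d_h(x,y).$$

Symmetrically, we may take $c_h=\|W^T\|_1/4$. Now apply Theorem 2. □

## 4. The General Case

When distinct states can be arbitrarily close, a bounded function need not be Lipschitz. The gamble makes up for this.

**Definition 4** (Tosh, 2016)**.** *$P^{(v)}$ is $(\epsilon_0,\delta_0,M)$-gamble admissible if, whenever $d_h(x,y)\le\epsilon_0$, some coupling $(X,Y)$ of $P^{(v)}(\cdot\mid x)$ and $P^{(v)}(\cdot\mid y)$ satisfies*

*(i) $\Pr(X\ne Y)\le\delta_0$, and*

*(ii) $\mathbb E[d_v(X,Y)\mid X\ne Y]\le M$, provided $\Pr(X\neq Y)>0$.*

The original definition also asks that $X=Y$ when $x=y$, which the identity coupling always provides.

Condition (ii) suggests how to measure a function. Define the *spread* of $f:\Omega_v\to[0,1]$ by

$$S(f)=\sup\big\{\mathbb E[f(X)-f(Y)]\ :\ \mathbb E[d_v(X,Y)]\le M\big\},$$

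where $(X,Y)$ ranges over random pairs of visible states with arbitrary marginals. Clearly $0\le S(f)\le1$, and an $(\alpha,\beta)$-Lipschitz function has spread at most $\alpha+\beta M$. The gamble lets us pass in the other direction, from the spread to a Lipschitz bound.

**Lemma 5.** *If $P^{(v)}$ is $(\epsilon_0,\delta_0,M)$-gamble admissible and $f:\Omega_v\to[0,1]$, then $Vf$ is $(\delta_0S(f),\,1/\epsilon_0)$-Lipschitz.*

*Proof.* If $d_h(x,y)>\epsilon_0$, then $Vf(x)-Vf(y)\le1\le d_h(x,y)/\epsilon_0$. Otherwise take the coupling of Definition 4. If $X=Y$ almost surely, then $Vf(x)=Vf(y)$. If not, (ii) says that $(X,Y)$ conditioned on $X\ne Y$ is one of the pairs in the definition of $S(f)$. Hence

$$Vf(x)-Vf(y)=\Pr(X\ne Y)\,\mathbb E[f(X)-f(Y)\mid X\ne Y]\le\delta_0S(f).\qquad\square$$

**Theorem 6** (Tosh, 2016, Theorem 11, with corrected step count)**.** *Let $\rho,\delta_0\in(0,1)$ and $\epsilon_0,M>0$. Suppose that $P^{(v)}$ is $(\epsilon_0,\delta_0,M)$-gamble admissible, and that $\mathbb E[d_v(X_0(v),Y(v))]\le M$ for some $Y\sim\pi$. Put $R=c_hM/\epsilon_0$. Then for all integers $k\ge1$, $s\ge0$ and $t\ge1+k(s+1)$,*

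$$\|X_t-\pi\|_{TV}\le\delta_0^k+kR\rho^s.$$

*In particular, for $\delta\in(0,1)$, the distance is at most $\delta$ if*

$$k\ge K:=\frac{\log(2/\delta)}{\log(1/\delta_0)}\qquad\text{and}\qquad s\ge T(k):=\frac{1}{\log(1/\rho)}\log\left(\frac{2c_hMk}{\delta\epsilon_0}\right).$$

*Proof.* For $r\ge1$ we have $f_{r+s+1}=(HV)^sH(Vf_r)$. By Lemma 5 and then Lemma 1, this function is $(\delta_0S(f_r),\,c_h\rho^s/\epsilon_0)$-Lipschitz. Therefore

$$S(f_{r+s+1})\le\delta_0\,S(f_r)+R\rho^s.\tag{2}$$

Applying (2) $k$ times, starting from $S(f_{t-k(s+1)})\le1$, gives $S(f_t)\le\delta_0^k+kR\rho^s$. By (1) and the assumption on $X_0$, we have $\Pr(X_t\in A)-\pi(A)\le S(f_t)$. Finally, the conditions $k\ge K$ and $s\ge T(k)$ make each of the two terms at most $\delta/2$. □

Each coupling was used for one fixed pair of states and one update. So the couplings never have to be glued into a process, or even chosen measurably in $(x,y)$.

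In our notation, the threshold printed by Tosh is $1+K\,T(K)$. It counts $K$ rounds of length $T$ and treats both as real numbers. Theorem 6 makes them integers and adds to each round the step on which the gamble is made. Section 5 shows that this correction is needed.

### 4.1. Geometric Convergence

For distant pairs, Lemma 5 used only that $f$ takes values in $[0,1]$. Using the spread there too makes the recursion multiplicative.

**Theorem 7.** *Under the hypotheses of Theorem 6, let $\bar R=\max(R,\rho)$. For all integers $k\ge1$, $s\ge0$ and $t\ge1+k(s+1)$,*

$$\|X_t-\pi\|_{TV}\le\big(\delta_0+\bar R\rho^s\big)^k.$$

*Proof.* Replace $\epsilon_0$ by $\min(\epsilon_0,M/c_v)$. This preserves gamble admissibility and turns $R$ into $\bar R$.

Suppose that $\lambda=d_h(x,y)/\epsilon_0>1$. The contractive coupling $(X,Y)$ has $\mathbb E[d_v(X,Y)]\le\lambda M$. Using an independent coin, let $Y'=Y$ with probability $1/\lambda$ and $Y'=X$ otherwise. Then $\mathbb E[d_v(X,Y')]\le M$, so

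$$Vf(x)-Vf(y)=\lambda\,\mathbb E[f(X)-f(Y')]\le\lambda S(f).$$

Nearby pairs are treated as in Lemma 5, so $Vf$ is $(\delta_0S(f),\,S(f)/\epsilon_0)$-Lipschitz. Recursion (2) becomes $S(f_{r+s+1})\le(\delta_0+\bar R\rho^s)S(f_r)$, and we conclude as before. □

**Corollary 8.** *Under the same hypotheses, let $s_0$ be the least nonnegative integer with $\bar R\rho^{s_0}\le\sqrt{\delta_0}-\delta_0$, and let $\delta\in(0,1)$. Then $\|X_t-\pi\|_{TV}\le\delta$ in each of the following cases.*

*(a) $t\ge1+\lceil2K\rceil(s_0+1)$. This threshold is $O(\log(1/\delta))$ as $\delta\to0$.*

*(b) $t\ge1+K\,T(K)$ and $\delta\le2\min\big(\delta_0,\,R\rho^{3(s_0+1)}\big)$.*

*Proof.* For (a), Theorem 7 bounds the distance by $\delta_0^{\lceil2K\rceil/2}\le\delta/2$. In (b), the condition on $\delta$ gives $K\ge1$ and $T(K)\ge3(s_0+1)$. Thus $K\,T(K)\ge\lceil2K\rceil(s_0+1)$, and (a) applies. □

## 5. Lower Bounds

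The threshold $1+k(s+1)$ of Theorem 6 is the best possible for every $k$ and $s$.

**Theorem 9.** *Let $k\ge1$ and $s\ge0$ be integers. There is a Gaussian-Gaussian RBM with one node per layer, together with semimetrics, constants and an initial state satisfying the hypotheses of Theorem 6, and a $\delta\in(0,1)$, such that*

$$K=k,\qquad s-1<T(k)<s,\qquad\text{and}\qquad\|X_{k(s+1)}-\pi\|_{TV}>\delta.$$

The example has a small weight $w$, and its semimetrics are a high power of Euclidean distance. At time $t$ the hidden node still has mean $w^{2t-1}$, which keeps the chain away from stationarity. The calculation is in the appendix.

The example satisfies Tosh's hypotheses in their original form, and $k(s+1)\ge1+ks>1+K\,T(K)$. So the printed threshold cannot hold for all parameter values, even when $K$ is an integer. The appendix also shows that leaving $K$ unrounded already fails for squared Euclidean distance.

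## Appendix: Proof Details

### Proofs from Section 5

Nothing here is used in the upper bounds. Let $\varphi$ be the standard normal density. The next lemma uses the standard maximal reflection coupling, which Tosh analyzed for $p=2$.

**Lemma 10.** *For each $p>0$ there is a finite $M_p$ with the following property. Any two unit-variance normal distributions whose means differ by $\Delta\in(0,1]$ have a coupling with*

$$\Pr(X\ne Y)\le\Delta\qquad\text{and}\qquad\mathbb E\big[|X-Y|^p\mid X\ne Y\big]\le M_p.$$

*Proof.* Translate so that the means are $\pm\mu$, where $\mu=\Delta/2$. For $z\in\mathbb R$, put mass $\min(\varphi(z-\mu),\varphi(z+\mu))\,dz$ at $(z,z)$. For $z>0$, put mass $q(z)\,dz$ at $(z,-z)$, where

$$q(z)=\varphi(z-\mu)-\varphi(z+\mu)=2e^{-\mu^2/2}\varphi(z)\sinh(\mu z).$$

This is a coupling, and $\Pr(X\ne Y)=\int_{-\mu}^{\mu}\varphi\le\Delta$. Since $\mu z\le\sinh(\mu z)\le\mu\sinh z$ for $z>0$,

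$$\mathbb E\big[|X-Y|^p\mid X\ne Y\big]\le\frac{\int_0^\infty(2z)^p\varphi(z)\sinh z\,dz}{\int_0^\infty z\varphi(z)\,dz}=:M_p.\qquad\square$$

*Proof of Theorem 9.* For $0<w\le1/2$, let $\pi$ have density proportional to $\exp(-v^2/2-h^2/2+wvh)$ on $\mathbb R^2$. Its conditionals are $\mathcal N(wv,1)$ and $\mathcal N(wh,1)$. Its marginals are centered normal with variance $1/(1-w^2)\le4/3$. Set

$$j=2(s+1)-\frac1{2k},\qquad p=4jk^2,\qquad\delta_0=w^j,\qquad\epsilon_0=(\delta_0/w)^p,\qquad\delta=2w^{jk}.$$

Use the semimetric $|x-y|^p$ on both layers, and start from $X_0(v)=1$. Let $M=\max\big(M_p,\mathbb E[(1+2|Z|)^p]\big)$ for a standard normal $Z$. This does not depend on $w$.

We first check the hypotheses. Sharing the Gaussian noise shows that we may take $c_h=c_v=w^p$. If $d_h(x,y)\le\epsilon_0$, then the visible means differ by at most $\delta_0$. So Lemma 10, with the identity coupling when $x=y$, gives gamble admissibility. The choice of $M$ ensures $\mathbb E|1-Y(v)|^p\le M$ for $Y\sim\pi$.

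By construction $K=k$. Also $\rho=w^{2p}$ and $R=Mw^{(2-j)p}$, so as $w\to0$,

$$T(k)=\frac j2-1+\frac{jk}{2p}+\frac{\log(kM)}{2p\log(1/w)}\ \longrightarrow\ s-\frac1{8k}.$$

Hence $s-1<T(k)<s$ and $\delta<1$ for small $w$.

Finally, $X_t(h)$ is normal with mean $w^{2t-1}$ and variance in $[1,4/3]$, while $\pi(h>0)=1/2$. Therefore

$$\|X_t-\pi\|_{TV}\ge\Pr(X_t(h)>0)-\frac12\ge\frac{\varphi(1)}{2}\,w^{2t-1}\ge\frac{w^{2t-1}}{10}.$$

At $t=k(s+1)$ we have $2t-1=jk-1/2$. The right side then equals $\delta/(20\sqrt w)$, which exceeds $\delta$ when $w<1/400$. □

**Squared Euclidean distance.** In the same model take $p=2$, $w=1/2$, $\delta=1/4$, $X_0(v)=z$ and $M=\max(M_2,z^2+4/3)$. The hypotheses hold for every $\delta_0\in(0,1)$ with $\epsilon_0=4\delta_0^2$, and $\rho=1/16$. For fixed $z$, as $\delta_0\to0$,

$$K\,T(K)=\frac{\log8}{\log(1/\delta_0)}\cdot\frac{\log\big(MK/(2\delta_0^2)\big)}{\log16}\ \longrightarrow\ \frac32.$$

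The unrounded threshold would thus give $\|X_3-\pi\|_{TV}\le1/4$ for every $z$. But $X_3(h)$ has mean $z/32$ and variance at most $4/3$, so this fails for large $z$.
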